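```latex
\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear]{natbib}

\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\Yb}{\overline{\mathbf{Y}}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Normal}{\mbox{Normal}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\post}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf Global-local shrinkage priors\\ with and without negative transfer}
\author{Claude}
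\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abba, Williams and Reich estimate a target vector of normal means by adding to the source sample mean a horseshoe estimate of the difference between the tasks. We ask whether this method can avoid negative transfer, meaning a risk above that of the target sample mean, when the difference need not be sparse. The variance is known and the dimension $p$ is large. For every fixed normal scale mixture with a pole at zero, including the horseshoe, and every fixed proper hyperprior on the global scale, the worst-case risk is at least $1+c$ times that of the target sample mean, for a constant $c>0$. For Student-$t_\nu$ local priors with a left-truncated half-Cauchy hyperprior there is instead an exact threshold. Given source and target sample sizes $n_1$ and $n_2$, the estimator dominates the target sample mean for all large $p$ if and only if $(\nu-3)n_1>(\nu+1)n_2$. In the one-sample problem, the posterior mean under this prior is minimax for all large $p$ if and only if $\nu>3$. If $3<\nu\le4$ and $n_1/n_2\to\infty$, the dominating estimator also attains the sharp minimax risk over $q$-sparse differences as $q\to\infty$ with $q=o(p)$, without knowing $q$.
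\end{abstract}

\section{Introduction}\label{s:intro}

Transfer learning (TL) uses data from a source task to improve estimation in a target task. It rests on an assumed similarity between the tasks, and when that assumption is wrong the result can be worse than if the source had been ignored. This is called {\em negative transfer}. A Bayesian analysis usually guards against it with a hyperprior on the scale of the difference between the tasks, so that the data can turn the borrowing off.

For the normal-means problem, \cite{abba} propose a two-stage estimator that adds a horseshoe estimate \citep{carvalho} of the difference to the source sample mean. They bound its risk when the difference is sparse and conclude that it is free of negative transfer. They also suggest that other global-local priors would perform comparably. Their bound does not address differences that are not sparse, which is where negative transfer is to be feared. This paper examines how far the guarantee extends to all differences. Throughout, the variance is known and the benchmark is the target sample mean.

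The answer depends on the local prior. First, if the local prior is a fixed normal scale mixture with a pole at zero, then in high dimension the worst-case risk exceeds the benchmark by a constant factor. This holds for every sequence of proper hyperpriors that gives some bounded set a mass of at least $e^{-O(p)}$, where $p$ is the dimension. Second, for Student-$t_\nu$ local priors with a left-truncated half-Cauchy hyperprior, negative transfer is absent for all large $p$ exactly when $(\nu-3)n_1>(\nu+1)n_2$, where $n_1$ and $n_2$ are the source and target sample sizes. Third, for $3<\nu\le4$ and $n_1/n_2\to\infty$, the same estimator is asymptotically minimax over $q$-sparse differences when $q\to\infty$ and $q=o(p)$.

The risk theory of global-local priors has mostly concerned sparse vectors; see \cite{vdp14} and \cite{ghosh}, and \cite{vdp17} for adaptation to the sparsity. Simulations in which the horseshoe has larger risk than the sample mean at dense vectors are reported in \cite{coulson}. Proper Bayes estimators that dominate the sample mean go back to \cite{strawderman}, and the multivariate $t$ prior is among those treated in \cite{fsw}. These priors are spherically symmetric and shrink all coordinates by one factor. Several shrinkage targets are allowed in \cite{george}, and with proper priors in \cite{bhagwat}. We know of no earlier proof of domination for a prior with a global scale and independent heavy-tailed local scales, even with one sample.

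Among other approaches, a James--Stein combination of an unbiased and a possibly biased estimator is shown to dominate the former in \cite{green}; see \cite{wang} for a recent development in TL. Thresholding rules that dominate the sample mean are constructed in \cite{zhou}. These estimators are designed for domination, whereas our question is whether a standard hierarchical model has the property. As in much of this literature, we start from the unbiased risk estimate of \cite{stein}. The main new step is an inequality that bounds this estimate, coordinate by coordinate, by the score for the global scale.

Section \ref{s:method} sets up the model, Section \ref{s:theory} states the results, and Section \ref{s:discussion} discusses their scope. The proofs are in Appendix A.1.

\section{Statistical model}\label{s:method}

The source and target sample means are independent, with
\[
\Yb_k\sim\Normal(\bbeta_k,\sigma^2\bI_p/n_k),\qquad k\in\{1,2\},
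\]
where $\sigma$ is known and $\bbeta_1,\bbeta_2\in\mathbb{R}^p$ are unrestricted. The goal is to estimate $\bbeta_2$ under squared error loss. Let $\bdelta:=\bbeta_2-\bbeta_1$, $\bZ:=\Yb_2-\Yb_1$ and $\omega:=n_1/(n_1+n_2)$. We choose units so that $\sigma^2(1/n_1+1/n_2)=1$. Then
\[
\sigma^2/n_2=\omega,\qquad \sigma^2/n_1=1-\omega,\qquad \bZ\sim\Normal(\bdelta,\bI_p).
\]
True parameter values carry a superscript $o$, and $\bxi:=\bZ-\bdelta^o$.

\subsection{Priors and estimators}

A global-local prior takes, independently for $j\in\{1,\dots,p\}$,
\begin{equation}\label{eq:prior}
\delta_j\mid\lambda_j,\tau\sim\Normal(0,\lambda_j^2\tau^2),\qquad \lambda_j\sim F,
\end{equation}
with $\tau\sim\pi_p$. Here $F$ and $\pi_p$ are probability distributions on $(0,\infty)$, and $F$ does not depend on $p$. Let $\hat\bdelta:=\EX[\bdelta\mid\bZ]$ and $\bPsi:=\bZ-\hat\bdelta$. We consider
\[
\hat\bbeta_2:=\Yb_1+\hat\bdelta=\Yb_2-\bPsi
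\qquad\mbox{and}\qquad
\tilde\bbeta_2:=\Yb_T+\omega\hat\bdelta=\Yb_2-\omega\bPsi,
\]
where $\Yb_T:=\omega\Yb_1+(1-\omega)\Yb_2$ is the pooled mean. The first is the two-stage estimator of \cite{abba}. The second is the posterior mean of $\bbeta_2$ when $\bbeta_1$ has a flat prior and both samples are analyzed jointly.

\subsection{Negative transfer}

The risk of $\Yb_2$ is $p\omega$, and an estimator has negative transfer if its risk is larger at some $(\bbeta_1^o,\bbeta_2^o)$. The vector $\Yb_2-\bbeta_2^o-\omega\bxi$ is centered and independent of $\bZ$, so
\begin{equation}\label{eq:risks}
\EX\norm{\hat\bbeta_2-\bbeta_2^o}^2=p\omega+D_\omega(\bdelta^o),\qquad
\EX\norm{\tilde\bbeta_2-\bbeta_2^o}^2=p\omega+\omega^2D_1(\bdelta^o),
\end{equation}
where
\begin{equation}\label{eq:D}
D_\omega(\bdelta^o):=\EX\big[\norm{\bPsi}^2-2\omega\,\bxi^T\bPsi\big].
\end{equation}
We allow $\omega=1$, which is the one-sample problem: $D_1(\bdelta^o)=\EX\norm{\hat\bdelta-\bdelta^o}^2-p$. Thus $\hat\bdelta$ is minimax over $\mathbb{R}^p$ exactly when $D_1\le0$ everywhere.

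Let $m_\tau$ be the marginal density of $Z_j$ given $\tau$, let $\eta:=\log\tau$, and define
\[
\psi_\tau:=-m_\tau'/m_\tau,\qquad A_\tau:=m_\tau''/m_\tau,\qquad S_\tau:=\partial_\eta\log m_\tau ,
\]
where primes denote derivatives in $z$. The function $S_\tau$ is the score for the global scale. When $\tau$ is fixed, Stein's unbiased estimate of $D_\omega$ is
\begin{equation}\label{eq:sure}
\sum_{j=1}^p\big\{2\omega A_\tau(Z_j)-(2\omega-1)\psi_\tau(Z_j)^2\big\}.
\end{equation}

\section{Theoretical properties}\label{s:theory}

\subsection{Priors with a pole}

The lower bound uses two assumptions.
\begin{itemize}
\item[(A1)] The local prior has an unbounded density at zero, i.e., $\EX_F[1/\lambda]=\infty$.
\item[(A2)] There is a constant $b$ such that $\pi_p(\tau\le b)\ge e^{-bp}$ for all large $p$.
\end{itemize}
Assumption (A1) holds for the horseshoe and the horseshoe+ \citep{bhadra}. It also holds for the Dirichlet--Laplace and R2-D2 priors \citep{bhattacharya,zhang} when their shape parameters are held fixed at values that give a pole. Assumption (A2) holds for every fixed proper hyperprior, with or without truncation to $[1/p,\infty)$. It also holds for every bounded deterministic sequence $\tau$, such as the one in Theorem 2 of \cite{abba}.

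\begin{theorem}\label{thm:pole}
Under (A1) and (A2) there is a constant $c>0$ such that, for all large $p$, we have $\sup_{\bdelta^o}D_1(\bdelta^o)\ge cp$ and, for all $n_1$ and $n_2$,
\[
\sup_{\bbeta_1^o,\bbeta_2^o}\EX\norm{\hat\bbeta_2-\bbeta_2^o}^2\ \ge\ (1+c)\,\frac{p\sigma^2}{n_2}.
\]
\end{theorem}

No condition on the tails is needed. A pole keeps attracting moderate observations however large $\tau$ is. The proof exploits this with true differences that are widely spread but seldom close to zero.

\subsection{Student priors}

We next consider a local prior that has heavy tails and no pole.
\begin{itemize}
\item[(A3)] For a fixed $\nu>0$, $\lambda_j^{-2}\sim\chi^2_\nu$. The hyperprior is $\mbox{Cauchy}_+(0,1)$ restricted to $[\tau_p,\infty)$, where $\tau_p:=\sqrt{(\log p)/p}$ and $p\ge2$.
\end{itemize}
With $a:=(\nu+1)/2$, the density of $\delta_j$ given $\tau$ is the scaled $t_\nu$ density $g_\tau(\delta)\propto\tau^\nu(\tau^2+\delta^2)^{-a}$. The key fact about it is the following inequality.

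\begin{lemma}\label{lem:key}
Let $\lambda^{-2}\sim\chi^2_\nu$ with $\nu\ge3$, and let $\tau>0$. Then $S_\tau$ has a unique positive zero $z_*$, and with $\gamma_*(\tau):=\psi_\tau(z_*)/\{z_*-\psi_\tau(z_*)\}>0$,
\[
A_\tau(z)-\psi_\tau(z)^2/a\ \le\ \gamma_*(\tau)\,S_\tau(z)\qquad\mbox{for all }z\in\mathbb{R}.
\]
\end{lemma}

The multiplier $\gamma_*(\tau)$ does not depend on $z$. Hence, if $2\omega/a\le2\omega-1$, then \eqref{eq:sure} is nonpositive at every $\tau$ that solves the likelihood equation $\sum_jS_\tau(Z_j)=0$, whatever the data. The main theorem accounts for the cost of learning $\tau$ and shows that this threshold is exact.

\begin{theorem}\label{thm:student}
Assume (A3) and fix $\omega\in(0,1]$.
\begin{itemize}
\item[(a)] If $2\omega(\nu-1)>\nu+1$, there are $c>0$ and $p_0$, depending only on $\nu$ and $\omega$, such that
\[
D_{\omega'}(\bdelta^o)\le-\frac{c\,p^2}{p+\norm{\bdelta^o}^2}
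\qquad\mbox{for all }p\ge p_0,\ \omega'\in[\omega,1]\mbox{ and }\bdelta^o\in\mathbb{R}^p.
\]
\item[(b)] If $2\omega(\nu-1)\le\nu+1$ and $\nu p>1$, then $D_\omega(\bdelta^o)>0$ at $\bdelta^o=(M,\dots,M)^T$ for all sufficiently large $M$.
\end{itemize}
\end{theorem}

In terms of the sample sizes, $\hat\bbeta_2$ dominates $\Yb_2$ for all large $p$ if and only if
\begin{equation}\label{eq:threshold}
(\nu-3)\,n_1>(\nu+1)\,n_2 .
\end{equation}
For example, $\nu=4$ requires $n_1>5n_2$. Taking $\omega=1$ shows that $\tilde\bbeta_2$ dominates $\Yb_2$, and $\hat\bdelta$ is a proper Bayes minimax estimator, for all large $p$ if and only if $\nu>3$. The gain in part (a) has the same order as that of the James--Stein estimator. In particular it is of order $p$ when $\norm{\bdelta^o}^2=O(p)$, as in the bounded-norm simulations of \cite{abba}.

Some $\nu$ satisfies \eqref{eq:threshold} whenever $n_1>n_2$, and no proper prior of any form gives $D_\omega<0$ everywhere when $n_1\le n_2$. Indeed, if $\bdelta^o$ is drawn from the prior then $\EX[\bxi\mid\bZ]=\bPsi$. The prior average of $D_\omega$ is therefore $(1-2\omega)\EX\norm{\bPsi}^2$, which is nonnegative for $\omega\le1/2$.

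\subsection{Sparse differences}

Removing the pole does not remove adaptation to sparsity.

\begin{theorem}\label{thm:sparse}
Assume (A3) with $\nu>2$. If $q\to\infty$ and $q=o(p)$, then
\[
\sup_{\norm{\bdelta^o}_0\le q}\EX\norm{\hat\bdelta-\bdelta^o}^2\le\{\max(2,\nu/2)+o(1)\}\,q\log(p/q).
\]
\end{theorem}

In this regime the minimax risk for estimating a $q$-sparse $\bdelta^o$ from $\bZ$ is $\{2+o(1)\}q\log(p/q)$ \citep{donoho}. The two guarantees therefore hold together when $3<\nu\le4$.

\begin{corollary}\label{cor}
Assume (A3) with $3<\nu\le4$, let $q\to\infty$ with $q=o(p)$, and let $n_1,n_2$ depend on $p$. Then $\tilde\bbeta_2$ has smaller risk than $\Yb_2$ at every parameter value for all large $p$. Its maximum risk over $\{\norm{\bdelta^o}_0\le q\}$, and the minimax risk for $\bbeta_2$ over this set, both equal
\[
\frac{p\sigma^2}{n_1+n_2}+\{2+o(1)\}\,\omega^2q\log(p/q).
\]
If $n_1/n_2\to\infty$, then $\hat\bbeta_2$ also dominates $\Yb_2$ for all large $p$ and is asymptotically minimax over this set.
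\end{corollary}

\section{Discussion}\label{s:discussion}

Global-local priors that behave alike on sparse differences need not behave alike elsewhere. Within (A2), no hyperprior makes the horseshoe free of negative transfer in high dimension. With $t_4$ local priors and the hyperprior in (A3), the same two-stage method is free of it for large $p$ once $n_1>5n_2$, and the joint posterior mean is free of it for all sample sizes. The sparse guarantee for this prior uses neither the value of $q$ nor a minimum signal size, both of which enter Theorem 2 of \cite{abba}.

The results have limits. The constants $c$ and $p_0$ are not explicit, and we do not know the smallest dimension in which domination holds. The truncation in (A3) is used in our proofs, and we do not know whether it can be dropped. Theorem \ref{thm:pole} does not cover local priors whose shape changes with $p$. Unknown variance and regression designs are also left open.

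\section*{Appendix A.1: Proofs}

Let $\phi$ be the standard normal density. We write $\Pi$ for the posterior of $\tau$ given $\bZ$ and $\post{\cdot}$ for its expectation, so that $\Psi_j=\post{\psi_\tau(Z_j)}$. In the model for one coordinate, $\EX_z$ denotes the posterior expectation given $Z=z$ and $\tau$. The positive constants $c$ and $C$ may change from line to line, and never depend on $p$, $\bdelta^o$, $\tau$, $z$ or $M$.

With $\kappa:=1/(1+\lambda^2\tau^2)$ we have $m_\tau(z)=\EX_F[\sqrt\kappa\,\phi(z\sqrt\kappa)]$. Given $z$ and $\kappa$, the law of $\delta$ is $\Normal\{(1-\kappa)z,1-\kappa\}$. Differentiating $m_\tau$ gives
\begin{equation}\label{eq:kappa}
\begin{gathered}
\psi_\tau(z)=z\,\EX_z\kappa=\EX_z[z-\delta],\qquad A_\tau(z)=\EX_z[\kappa(z^2\kappa-1)],\\
S_\tau(z)=\EX_z[(1-\kappa)(z^2\kappa-1)]=\EX_z[\delta(z-\delta)].
\end{gathered}
\end{equation}

\subsection*{Priors with a pole}

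\begin{proof}[Proof of Theorem \ref{thm:pole}]
By \eqref{eq:D}, $D_\omega=\omega D_1+(1-\omega)\EX\norm{\bPsi}^2\ge\omega D_1$. In view of \eqref{eq:risks}, it suffices to prove the claim about $D_1$.

{\em Step 1: a random difference vector.} For a large $M$, draw the $\delta_j^o$ independently from the density $k(x):=|x|e^{-|x|/M}/(2M^2)$. The $Z_j$ are then independent with density $r:=k*\phi$, and $\EX[\xi_j\mid\bZ]=-(r'/r)(Z_j)$. Hence
\begin{equation}\label{eq:avg}
\sup_{\bdelta^o}D_1(\bdelta^o)\ge\sum_{j=1}^p\EX\big[\Psi_j^2+2\Psi_j\,(r'/r)(Z_j)\big].
\end{equation}
Since $2M^2k'(x)=\sgn(x)(1-|x|/M)e^{-|x|/M}$,
\[
|r'(z)|\le CM^{-2}(1+|z|/M)e^{-|z|/M},\qquad r(z)\ge cM^{-2}(1+|z|)e^{-|z|/M}.
\]
So the integral of $(r')^2/r$ over $\{|z|\notin[1,M/2]\}$ is at most $C_0/M^2$, with $C_0$ absolute. For $1\le z\le M/2$ and large $M$,
\[
2M^2r'(z)=(1-z/M)e^{-z/M}\,\EX\sgn(z+\xi_1)+O(1/M)\ge1/5 .
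\]
Define the bounded nonnegative function $Q_\tau(z):=2\psi_\tau(z)(r'/r)(z)1\{1\le|z|\le M/2\}$. In \eqref{eq:avg}, drop $\Psi_j^2$ when $1\le|Z_j|\le M/2$ and complete the square otherwise. This gives
\begin{equation}\label{eq:avg2}
\frac1p\sup_{\bdelta^o}D_1(\bdelta^o)\ge\EX\Big\langle\frac1p\sum_jQ_\tau(Z_j)\Big\rangle-\frac{C_0}{M^2}.
\end{equation}
As $x\phi(x)\le1/4$, we have $|z|m_\tau(z)\le1/4$ for all $z$. Therefore
\[
\EX Q_\tau(Z_1)\ge\frac{2}{5M^2}\int_1^{M/2}\psi_\tau(z)\,dz
=\frac{2}{5M^2}\log\frac{m_\tau(1)}{m_\tau(M/2)}\ge\frac{2}{5M^2}\log\{Mm_\tau(1)\}.
\]
Fix $K\ge2$. For $\tau\le KM$ we have $Mm_\tau(1)\ge\phi(1)\EX_F(M^{-2}+K^2\lambda^2)^{-1/2}$, which tends to infinity with $M$ by (A1). So there is a power of two $M_0$, depending on $K$, such that $\EX Q_\tau(Z_1)\ge(C_0+1)/M^2$ whenever $M\ge M_0$ and $\tau\le KM$. The law of large numbers holds uniformly over $\tau\in[0,KM]$, because $Q_\tau(z)$ is bounded and continuous in $\tau$. Thus \eqref{eq:avg2} is at least $M^{-2}-o(1)$, provided that $\Pi(\tau>KM)\to0$ in probability.

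{\em Step 2: likelihood bounds.} The likelihood of $\tau$ is proportional to $\Lambda(\tau):=\prod_j|Z_j|m_\tau(Z_j)\le1$. Let $\epsilon(x):=\EX_F\min\{1,4/(x\lambda)\}$, which tends to zero as $x\to\infty$. For each $M\ge1$, with probability tending to one,
\begin{itemize}
\item[(i)] $\Lambda(\tau)\ge e^{-C_1p}$ for all $\tau\in[M,2M]$, where $C_1$ does not depend on $M$;
\item[(ii)] $\Lambda(\tau)\ge e^{-B_Mp}$ for all $\tau\le b$, for some constant $B_M$;
\item[(iii)] $\Lambda(\tau)\le\epsilon(x)^{p/2}$ for all $x>0$ and $\tau\ge xM$.
\end{itemize}
To see (i) and (ii), restrict $\lambda$ to a compact subset of $(0,\infty)$ of positive probability. This bounds $|z|m_\tau(z)$ below by $c(|z|/M)e^{-Cz^2/M^2}$ and by $c|z|e^{-z^2/2}$, respectively. Now apply the law of large numbers, noting that $Z_1/M$ has density at most one and second moment at most $7$. For (iii), Chebyshev's inequality and the law of large numbers show that at least half of the $|Z_j|$ are at most $4M$, and $|z|m_\tau(z)\le\EX_F\min\{1,|z|/(\tau\lambda)\}$.

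Choose $K$ so that $\epsilon(K)^{1/2}\le e^{-C_1-2}$. For each $M$, choose a power of two $R_M>KM$ with $\epsilon(R_M/M)^{1/2}\le e^{-B_M-b-1}$. By (ii), (iii) and (A2), $\Pi(\tau>R_M)\le e^{-p}$. By (i)--(iii) and (A2), also $\Pi(KM<\tau\le R_M)\le e^{-p}$ whenever
\begin{equation}\label{eq:goodM}
\pi_p(KM,R_M]\le\max\big\{e^p\,\pi_p[M,2M],\ e^{-(B_M+b+1)p}\big\}.
\end{equation}

{\em Step 3: choice of $M$.} Start from $M_0$. If \eqref{eq:goodM} fails at $M_i$ and $e^{p/2}\ge R_{M_i}$, the pigeonhole principle gives a power of two $M_{i+1}\in[M_i,R_{M_i}]$ with
\[
\pi_p[M_{i+1},2M_{i+1}]\ge e^{-p/2}\,\pi_p(KM_i,R_{M_i}].
\]
After the first step this mass is at least $e^{-(B_{M_0}+b+2)p}$, and each further step multiplies it by at least $e^{p/2}$. The number of steps is therefore bounded independently of $p$, and only finitely many values of $M$ can be reached in that many steps. So for all large $p$, \eqref{eq:goodM} holds for some $M\ge M_0$ in a fixed finite set. Steps 1 and 2 apply uniformly over this set, which proves the theorem.
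\end{proof}

\subsection*{Student priors: one coordinate}

From here on $X:=\lambda^{-2}$ has the $\chi^2_\nu$ prior. Put $s:=z^2/2$ and $u:=\delta^2/(\tau^2+\delta^2)$, and note that $\kappa=X/(X+\tau^2)$. The posterior densities of $X$ and $\kappa$ are proportional to
\begin{equation}\label{eq:dens}
X^{a-1}e^{-X/2}(X+\tau^2)^{-1/2}e^{-s\kappa}
\quad\mbox{and}\quad
\kappa^{a-1}(1-\kappa)^{-a-1/2}\exp\Big\{-\frac{\tau^2}{2(1-\kappa)}-s\kappa\Big\}.
\end{equation}
Differentiating the gamma density of the precision $X/\tau^2$, or the density $g_\tau$, gives
\begin{equation}\label{eq:u}
S_\tau=\nu-\EX_zX=2a\,\EX_zu-1,\qquad
\psi_\tau=\EX_z\frac{2a\delta}{\tau^2+\delta^2},\qquad
A_\tau=\EX_z\frac{2a\{(2a+2)u-1\}}{\tau^2+\delta^2}.
\end{equation}
In particular $-1<S_\tau<\nu$. Also $S_\tau$ is strictly increasing in $s$, with derivative $\Cov_z(X,\kappa)$. The triangle inequality in $\mathbb{R}^2$ gives
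\begin{equation}\label{eq:tri}
\tau^2+x^2\le(\tau^2+\delta^2)(1+|x-\delta|/\tau)^2\qquad\mbox{for all }x,\delta\in\mathbb{R}.
\end{equation}
We also use the inequality of \cite{bl}: under a probability density $e^{-W}$ on an interval with $W''>0$, we have $\Var H\le\EX[(H')^2/W'']$ for smooth $H$.

\begin{lemma}\label{lem:basic}
Let $\nu>0$, $L_\tau:=\log(2+1/\tau)$ and $\tau_0:=4\sqrt a$.
\begin{itemize}
\item[(i)] $\EX_z(\delta-z)^2$, $\psi_\tau^2$, $|\psi_\tau'|$, $|S_\tau'|$ and $|S_\tau''|$ are at most $CL_\tau$.
\item[(ii)] $\nu-S_\tau(z)\le C(\tau^2+L_\tau)/z^2$ and $1+S_\tau(z)\le C(z^2+L_\tau)/\tau^2$.
\item[(iii)] If $\tau\ge\tau_0$, then $\partial_\eta S_\tau<0$, $(S_\tau')^2\le32a\tau^{-2}|\partial_\eta S_\tau|$ and $|S_\tau'|+|S_\tau''|\le C/\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:tri}, $g_\tau(\delta)/g_\tau(z)$ lies between $(1+|\delta-z|/\tau)^{-2a}$ and $(1+|\delta-z|/\tau)^{2a}$. Hence
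\begin{equation}\label{eq:mgf}
\EX_ze^{(\delta-z)^2/4}\le C(1+1/\tau)^{4a},
\end{equation}
and Jensen's inequality gives the first bound in (i). The others follow from $\psi_\tau=\EX_z[z-\delta]$, $\psi_\tau'=1-\Var_z\delta$ and
\begin{equation}\label{eq:Sder}
S_\tau'=\Cov_z(2au,\delta),\qquad S_\tau''=\Cov_z\{2au,(\delta-\EX_z\delta)^2\}.
\end{equation}
Part (ii) follows from (i), \eqref{eq:u}, $z^2(1-u)\le2\tau^2+2(\delta-z)^2$ and $u\le\delta^2/\tau^2$.

For (iii), $(\log g_\tau)''\le2a/\tau^2\le1/8$, so the posterior of $\delta$ has $W''\ge1/2$. Let $I:=\EX_z[u(1-u)]$. As $(\partial_\delta u)^2\le4u(1-u)/\tau^2$, the Brascamp--Lieb inequality gives $\Var_z\delta\le2$ and $\Var_z(2au)\le32a^2I/\tau^2\le2aI$. Therefore
\[
-\partial_\eta S_\tau=4aI-\Var_z(2au)\ge2aI,\qquad (S_\tau')^2\le64a^2I/\tau^2 .
\]
The bound on $S_\tau''$ follows from \eqref{eq:mgf}, \eqref{eq:Sder} and the Cauchy--Schwarz inequality.
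\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Here $a\ge2$. Fix $\tau$, drop it from the notation, and regard
\[
\mu:=\EX_z\kappa,\qquad V:=\Var_z\kappa,\qquad T:=z^2\mu,\qquad y:=\EX_zX=\nu-S
\]
as functions of $s\ge0$. A dot denotes the derivative in $s$. By \eqref{eq:kappa},
\begin{equation}\label{eq:ST}
\psi^2=\mu T,\qquad A=T-1-S,\qquad S=(1-\mu)(T-1)-z^2V .
\end{equation}
The score is negative at $s=0$, is strictly increasing, and tends to $\nu$ by Lemma \ref{lem:basic}(ii). So it has a unique zero $s_*=z_*^2/2$. Let $\mu_*:=\mu(s_*)$ and $d:=1-\mu_*$, so that $\gamma_*=\mu_*/d$. By \eqref{eq:ST}, $G:=d(\gamma_*S-A+\psi^2/a)$ satisfies
\begin{equation}\label{eq:G}
G=S-d\{T(1-\mu/a)-1\}=(\mu_*-\mu)(T-1)+dT\mu/a-z^2V .
\end{equation}
We must show that $G\ge0$. We use three facts:
\begin{equation}\label{eq:facts}
\dot\mu=-V,\qquad \mu+V/\mu\ \mbox{ is decreasing in }s,\qquad \dot S\ge yV/\mu .
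\end{equation}
The first two hold because \eqref{eq:dens} is an exponential family in $-s$, as is its reweighting by $\kappa$, under which $\kappa$ has mean $\mu+V/\mu$. Under the reweighted law, $\kappa$ and the increasing function $X/\kappa=\tau^2/(1-\kappa)$ are positively correlated. This says $\EX_z[X\kappa]\ge y(\mu+V/\mu)$, which is the third fact.

{\em Step 1: a variance bound.} We claim that
\begin{equation}\label{eq:var}
T\le a-\mu/2\quad\mbox{implies}\quad V\le\mu^2(1-\mu)/(a+\mu).
\end{equation}
The bound is the variance of the $\mbox{Beta}(a,a/\mu-a)$ distribution, which has mean $\mu$. We compare with this distribution by the crossing argument of \cite{karlin}. By \eqref{eq:dens}, the ratio of the posterior density of $\kappa$ to the beta density is proportional to $x^{-N}\exp\{-\tau^2/(2x)+sx\}$, where $x:=1-\kappa$ and $N:=a/\mu-1/2$. Its derivative in $x$ has the sign of $\tau^2/2-Nx+sx^2$. The hypothesis says $2s\le N$, so this quadratic decreases on $(0,1)$ and the ratio is unimodal. The set where the ratio exceeds one is thus an interval $(\kappa_1,\kappa_2)$. It follows that $(\kappa-\kappa_1)(\kappa-\kappa_2)$ has no larger a mean under the posterior than under the beta distribution. Since the means of $\kappa$ agree, \eqref{eq:var} follows.

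{\em Step 2: the range $s\le s_*$.} Wherever $T\le a-\mu/2$, \eqref{eq:ST} and \eqref{eq:var} give
\begin{equation}\label{eq:Slow}
S\ge(1-\mu)\Big(\frac{aT}{a+\mu}-1\Big).
\end{equation}
If $T=a-\mu/2$ the right side is positive, because $a(a-\mu/2)-a-\mu>(a-2)(a+1/2)\ge0$. Since $T=0$ at $s=0$, continuity shows that $T<a-\mu/2$ on all of $[0,s_*]$. On that interval $S\le0$ and $1-\mu\le d$, so
\[
T(1-\mu/a)-1\le\frac{aT}{a+\mu}-1\le\frac{S}{1-\mu}\le\frac Sd .
\]
The first inequality is strict for $s>0$. Hence $G\ge0$ on $[0,s_*]$ and $G(s_*)>0$.

{\em Step 3: the range $s>s_*$.} Suppose that $G$ has a zero beyond $s_*$, and consider the first one, at which $\dot G\le0$. At this point let $\Delta:=\mu_*-\mu>0$ and $w:=dT/a$. From $G=0$, \eqref{eq:G} and $S>0$ we obtain
\begin{equation}\label{eq:zero}
z^2V=\Delta(T-1)+w\mu,\qquad y=2a-\mu_*-w(a-\mu),\qquad T-1>\mu/a .
\end{equation}
The derivative of $T(a-\mu)$ in $s$ is $2\mu(a-\mu)-(a-2\mu)z^2V$. By \eqref{eq:facts}, $\dot S\ge yz^2V/T$. Put
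\[
B:=y/w+a-2\mu=(2a-\mu_*)/w-\mu .
\]
Then \eqref{eq:G} and \eqref{eq:zero} give
\begin{equation}\label{eq:Gdot}
\frac ad\,\dot G\ \ge\ Bz^2V-2\mu(a-\mu)\ =\ \Delta\{(T-1)B-\mu\}+\mu^2(1-w).
\end{equation}
If $w\le1$, then $B>2a-2\ge a$, so $(T-1)B>\mu$ and $\dot G>0$. This is a contradiction.

Now let $w>1$. Since $y>0$, we have $B>a-2\mu\ge ad$, and so
\begin{equation}\label{eq:Blow}
(T-1)B-\mu>a^2w-ad-\mu\ge a^2w-a .
\end{equation}
By \eqref{eq:zero}, the second fact in \eqref{eq:facts}, and \eqref{eq:var} at $s_*$,
\[
\Delta\Big(1-\frac1T\Big)+\frac{d\mu}{a}=\frac V\mu\le\Delta+\frac{d\mu_*}{a+\mu_*}.
\]
Substituting $\mu=\mu_*-\Delta$ and $1/T=d/(aw)$ yields
\[
\Delta\ge\frac{w}{1+w}\cdot\frac{\mu_*^2}{a+\mu_*}\ge\frac{w\mu^2}{(1+w)(a+1)} .
\]
Together with \eqref{eq:Gdot} and \eqref{eq:Blow}, this gives
\[
\frac ad\,\dot G>\frac{\mu^2\{(a^2-a-1)w^2-aw+a+1\}}{(1+w)(a+1)} .
\]
As $a^2-a-1\ge a/2$ for $a\ge2$, the expression in braces exceeds $a(w-1)^2/2$. Again $\dot G>0$, a contradiction. Hence $G>0$ for $s>s_*$.
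\end{proof}

Above the threshold, Lemma \ref{lem:key} holds with a margin. Let $h(\tau):=1/(1+\tau^2)$.

\begin{lemma}\label{lem:margin}
Let $2\le a_0<a$. There are $\varepsilon>0$ and a smooth function $\gamma(\tau)>0$ with $\gamma+|\partial_\eta\gamma|\le C\tau^{-2}$ such that, for all $\tau>0$ and $z\in\mathbb{R}$,
\[
a_0A_\tau(z)-\psi_\tau(z)^2\le\gamma(\tau)S_\tau(z)-\varepsilon h(\tau).
\]
\end{lemma}

\begin{proof}
Keep the notation of the preceding proof. By \eqref{eq:dens}, the posterior density of $X$ is the $\chi^2_{\nu+1}$ density times a decreasing function. After reweighting by $\kappa$, it is the $\chi^2_{\nu+3}$ density times a decreasing function, and $X/\kappa=X+\tau^2$ has mean $y/\mu$. These two facts and \eqref{eq:u} give
\begin{equation}\label{eq:three}
\EX_z\kappa^2\le Ch^2,\qquad \mu\ge\frac{y}{\tau^2+\nu+3},\qquad A\le\frac{(2a+1)y}{\tau^2}.
\end{equation}

The zero $s_*$ depends continuously on $\tau$, so $\tau^2\gamma_*$ is positive and continuous. We show that it has positive limits at both ends. At $s_*$ we have $y=\nu$, so \eqref{eq:three} and Jensen's inequality give
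\[
\nu/(\tau^2+\nu+3)\le\mu_*\le\gamma_*\le\EX_{z_*}[\kappa/(1-\kappa)]=\nu/\tau^2 .
\]
Thus $\tau^2\gamma_*\to\nu$ as $\tau\to\infty$. As $\tau\to0$, $2s_*\le a/\mu_*$ stays bounded by Step 2 above, so $H:=\sqrt\kappa\,e^{s_*(1-\kappa)}$ tends boundedly to one. Hence
\[
\frac{1-\mu_*}{\tau^2}=\frac{\EX_F[H/(X+\tau^2)]}{\EX_FH}\to\EX_F[1/X]=\frac1{\nu-2},
\]
and $\tau^2\gamma_*\to\nu-2$.

For $0<t\le1/2$ let $E_t:=a_0A-\psi^2-(1-t)a_0\gamma_*S$. Choose $y_0\in(0,1)$ with $2(2a+1)y_0\le\inf_\tau\tau^2\gamma_*$. If $y\le y_0$, then $S\ge2$, and \eqref{eq:three} gives $E_t\le-a_0\gamma_*/2\le-ch$. If $y>y_0$, then \eqref{eq:three} gives $\mu\ge ch$ and $A=z^2\EX_z\kappa^2-\mu\le C\psi^2-ch$. In that case Lemma \ref{lem:key} gives
\[
E_t\le ta_0A-(1-a_0/a)\psi^2\le-cth
\]
for all $t\le2t_0$, where $t_0>0$ is a small constant. So $E_t\le-\varepsilon h$ for all $t\in[t_0,2t_0]$, $\tau$ and $z$. Finally, $\tau^2\gamma_*$ extends to a positive continuous function on $[0,\infty]$. There is therefore a smooth $\gamma$ between $(1-2t_0)a_0\gamma_*$ and $(1-t_0)a_0\gamma_*$ such that $\tau^2\gamma$ is constant near $0$ and near $\infty$.
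\end{proof}

\subsection*{Student priors: the hierarchical model}

Assume (A3). Let $f$ be the posterior density of $\eta$ on $[\eta_p,\infty)$, where $\eta_p:=\log\tau_p$, and let $\mathcal S_\tau:=\sum_jS_\tau(Z_j)$. Then
\begin{equation}\label{eq:slope}
\partial_\eta\log f=\mathcal S_\tau-\tanh\eta .
\end{equation}
For a smooth $\gamma$ with $\gamma$ and $\partial_\eta\gamma$ bounded on $[\eta_p,\infty)$, integration by parts gives
\begin{equation}\label{eq:parts}
\post{\gamma\mathcal S_\tau}=\post{\gamma\tanh\eta-\partial_\eta\gamma}-\gamma(\tau_p)f(\eta_p).
\end{equation}
Another consequence of \eqref{eq:slope} is that, for $\tau_1\ge1$ and $x\ge1$,
\begin{equation}\label{eq:tail}
\mathcal S_\tau\le-1\mbox{ for all }\tau\ge\tau_1\quad\mbox{implies}\quad\Pi(\tau>x\tau_1)\le1/x .
\end{equation}
Let $\mathcal V:=\sum_j\{\post{\psi_\tau(Z_j)^2}-\Psi_j^2\}$. Differentiating $\Psi_j=\post{\psi_\tau(Z_j)}$ gives
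\begin{equation}\label{eq:div}
\dv\bPsi=\sum_j\post{\psi_\tau'(Z_j)}-\mathcal V=\sum_j\{\Psi_j^2-\post{A_\tau(Z_j)}\}.
\end{equation}
For fixed $p$, all these terms are bounded by Lemma \ref{lem:basic}(i). So Stein's identity $\EX[\bxi^T\bPsi]=\EX\dv\bPsi$ applies, and
\begin{equation}\label{eq:Dstein}
D_\omega(\bdelta^o)=\EX\sum_j\big\{2\omega\post{A_\tau(Z_j)}-(2\omega-1)\Psi_j^2\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:student}(a)]
If $D_\omega<0$ then $\EX[\bxi^T\bPsi]>0$, and so $D_{\omega'}\le D_\omega$. It therefore suffices to take $\omega'=\omega$. The hypothesis says that $\omega>1/2$ and that $a_0:=2\omega/(2\omega-1)$ lies in $[2,a)$. Let $\Gamma:=\EX\post{h}$. All $o(\cdot)$ terms below are uniform in $\bdelta^o$.

{\em Step 1: reduction to a variance bound.} Take $\gamma$ from Lemma \ref{lem:margin}. By \eqref{eq:parts},
\[
\post{\gamma\mathcal S_\tau}\le C\post{\tau^{-2}}\le C(1+\t_p^{-2})\post h=o(p)\post h .
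\]
Hence \eqref{eq:Dstein} and Lemma \ref{lem:margin} give
\[
\frac{D_\omega(\bdelta^o)}{2\omega-1}=\EX\sum_j\post{a_0A_\tau(Z_j)-\psi_\tau(Z_j)^2}+\EX\mathcal V
\le-\{\varepsilon-o(1)\}p\,\Gamma+\EX\mathcal V .
\]
By Lemma \ref{lem:basic}(ii), \eqref{eq:tail} applies with $\tau_1^2=C(1+\norm{\bZ}^2/p)$. Jensen's inequality then gives $\Gamma\ge cp/(p+\norm{\bdelta^o}^2)$. It remains to prove that
\begin{equation}\label{eq:goal}
\EX\mathcal V=o(p)\,\Gamma .
\end{equation}

{\em Step 2: a second lower bound on $\Gamma$.} Define
\[
\vartheta:=\nu/(e^4\tau_0^2+\nu+3),\qquad k:=\lceil(1-\vartheta/4)p/(2a)\rceil .
\]
Let $\rho$ be the $k$th largest of the $|\delta_j^o|$, let $R:=\max(\rho,p^{1/8})$, and let $\mathcal E:=\{\max_j|\xi_j|\le R/2\}$. The event $\mathcal E$ fails with probability at most $2pe^{-R^2/8}$. On $\mathcal E$, all but at most $k-1$ coordinates have $|Z_j|\le2R$. So if $K$ is a large enough constant, Lemma \ref{lem:basic}(ii) gives, for $\tau\ge KR$ and large $p$,
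\[
p+\mathcal S_\tau\le2a(k-1)+Cp/K^2\le p-1 .
\]
By \eqref{eq:tail}, it follows that $\Gamma\ge c/R^2$.

{\em Step 3: the case $\rho\le p^{1/8}$.} Let $N_\tau:=\sum_j\{\psi_\tau'(Z_j)-\xi_j\psi_\tau(Z_j)\}$. By \eqref{eq:div} and Stein's identity, $\EX\mathcal V=\EX\post{N_\tau}$. Since $\partial_\eta\psi_\tau=-S_\tau'$,
\[
\partial_\eta N_\tau=\sum_j\{\xi_jS_\tau'(Z_j)-S_\tau''(Z_j)\},
\]
which for fixed $\tau$ is a sum of independent centered variables. By Lemma \ref{lem:basic}, its standard deviation is at most $C\sqrt p\log p$ for $\tau\in[\tau_p,\tau_0]$ and at most $C\sqrt p/\tau$ for $\tau\ge\tau_0$. Also $N_\tau\to0$ as $\tau\to\infty$, by \eqref{eq:u} and $\psi_\tau'=\psi_\tau^2-A_\tau$. Hence
\[
\EX\mathcal V\le\EX\sup_{\tau\ge\tau_p}|N_\tau|\le\int_{\eta_p}^\infty\EX|\partial_\eta N_\tau|\,d\eta\le C\sqrt p\,(\log p)^2 .
\]
Step 2 gives $p\Gamma\ge cp^{3/4}$, so \eqref{eq:goal} holds.

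{\em Step 4: the case $\rho>p^{1/8}$.} Let $\eta_0:=\log\tau_0$. By Lemma \ref{lem:basic}(iii), $W:=-\log f$ satisfies $W''\ge\sum_j|\partial_\eta S_\tau(Z_j)|>0$ on $[\eta_0,\infty)$, and there
\[
\sum_j\{\partial_\eta\psi_\tau(Z_j)\}^2\le32a\tau^{-2}W'' .
\]
Center each $\psi_\tau(Z_j)$ at its posterior mean given $\tau\ge\tau_0$. Apply the Brascamp--Lieb inequality on $\{\tau\ge\tau_0\}$ and Lemma \ref{lem:basic}(i) on its complement. This gives
\begin{equation}\label{eq:Vsplit}
\mathcal V\le C\post h+Cp(\log p)\,\Pi(\tau<\tau_0).
\end{equation}
To bound the last probability, let $\tau_p\le\tau\le e^2\tau_0$. Every coordinate has
\[
1+S_\tau(Z_j)\ge1+S_\tau(0)=\EX_{0}\kappa\ge\vartheta ,
\]
by \eqref{eq:three} and $y>\nu$ at $z=0$. On $\mathcal E$, at least $k$ coordinates have $|Z_j|\ge p^{1/8}/2$, and for these $1+S_\tau(Z_j)\ge2a-o(1)$ by Lemma \ref{lem:basic}(ii). Since $p-k\ge2p/3$ for large $p$,
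\[
\mathcal S_\tau\ge k\{2a-o(1)\}+(p-k)\vartheta-p\ge\vartheta p/3 .
\]
So on $\mathcal E$ the slope of $\log f$ is at least $\vartheta p/4$ throughout $[\eta_p,\eta_0+2]$. Comparing $[\eta_p,\eta_0]$ with $[\eta_0+1,\eta_0+2]$ gives
\[
\Pi(\tau<\tau_0)\le C(\log p)\,e^{-\vartheta p/4}\post h .
\]
By \eqref{eq:Vsplit}, $\mathcal V\le C\post h$ on $\mathcal E$. Off $\mathcal E$ we use $\mathcal V\le Cp\log p$. Therefore
\[
\EX\mathcal V\le C\Gamma+Cp^2(\log p)e^{-R^2/8}\le C\Gamma ,
\]
because $\Gamma\ge c/R^2$ and $R\ge p^{1/8}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:student}(b)]
Fix $p$ and $\bxi$, and let $M\to\infty$. In the variables $x_j:=\delta_j-M$ and $t:=\tau/M$, the posterior density is proportional to
\[
\frac{t^{\nu p}\,1\{t\ge\tau_p/M\}}{M^{-2}+t^2}\prod_j\big\{t^2+(1+x_j/M)^2\big\}^{-a}\phi(x_j-\xi_j).
\]
This converges to $t^{\nu p-2}(1+t^2)^{-ap}\prod_j\phi(x_j-\xi_j)$, which is integrable as $\nu p>1$. By \eqref{eq:tri}, it is at most its limit times $\prod_j(1+|x_j|/\tau_p)^{2a}$, and also $M^2/(\tau^2+\delta_j^2)\le(1+|x_j|/\tau_p)^2$. Dominated convergence in \eqref{eq:u} therefore gives
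\[
M\Psi_j\to2a\,\EX U,\qquad M^2\post{A_\tau(Z_j)}\to2a\,\EX[U\{(2a+2)U-1\}],
\]
where $U:=1/(1+t^2)\sim\mbox{Beta}\{(p+1)/2,(\nu p-1)/2\}$ under the limit. By Lemma \ref{lem:basic}(i), $M^2\Psi_j^2$ and $M^2|\post{A_\tau(Z_j)}|$ are bounded by a multiple of $1+\xi_j^2$, uniformly in $M$. So we may take the limit inside \eqref{eq:Dstein}. The beta moments are $2a\EX U=(p+1)/p$ and $\EX U^2/\EX U=(p+3)/(2ap+2)$, and thus
\[
M^2D_\omega(\bdelta^o)\to(p+1)\Big\{2\omega\,\frac{p+3a+2}{ap+1}-(2\omega-1)\frac{p+1}{p}\Big\}.
\]
Now $(p+3a+2)/(ap+1)>(p+1)/(ap)$, because $p(3a^2+a-1)\ge\nu p>1$. The limit therefore exceeds $p^{-1}(p+1)^2\{2\omega/a-(2\omega-1)\}$, which is nonnegative by hypothesis.
\end{proof}

\subsection*{Sparse differences}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $J$ be a set of $q$ coordinates that contains the support of $\bdelta^o$. Note that $q+\log p=o\{q\log(p/q)\}$.

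{\em Step 1: coordinates outside $J$.} The posterior variance of $\delta_j$ is $\partial\hat\delta_j/\partial Z_j$, so by \eqref{eq:kappa},
\[
\post{S_\tau(Z_j)}=Z_j\hat\delta_j-\hat\delta_j^2-\partial\hat\delta_j/\partial Z_j .
\]
For $j\notin J$, Stein's identity gives $\EX\post{S_\tau(Z_j)}=-\EX\hat\delta_j^2$. Using $S_\tau<\nu$ on $J$, and \eqref{eq:parts} with $\gamma=1$, we obtain
\[
\sum_{j\notin J}\EX\hat\delta_j^2\le\nu q+1+\EX f(\eta_p).
\]
The posterior at $z=0$ is the prior reweighted by $\sqrt\kappa$. Hence
\[
-S_\tau(z)\le-S_\tau(0)\le\EX_F[1-\kappa]\le\tau^2/(\nu-2).
\]
By \eqref{eq:slope}, the slope of $\log f$ is then at least $-C\log p$ on $[\eta_p,\eta_p+1]$, and so $f(\eta_p)\le C\log p$. The coordinates outside $J$ thus contribute $O(q+\log p)$ to the risk.

{\em Step 2: bounding $\psi_\tau$ by a log-likelihood.} This step adapts a device of \cite{jiang}. Let $\bar g(z):=(1+z^2)^{-a}$ and fix $\alpha>2$; constants may now depend on $\alpha$. The function $e^{x^2/\alpha}\phi(x)$ is a multiple of a normal density. Its convolution with $g_\tau$ is at most $C\max(1,\tau)^\nu\bar g(z)$, as is seen by splitting the integral at $|\delta|=|z|/2$. By Jensen's inequality,
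\[
\psi_\tau(z)^2\le\alpha\log\EX_ze^{(\delta-z)^2/\alpha}\le\alpha\log\frac{C\max(1,\tau)^\nu\bar g(z)}{m_\tau(z)} .
\]
For $\tau\ge1$, Lemma \ref{lem:basic}(ii) gives $p+\mathcal S_\tau\le2aq+C(p+\norm{\bxi}^2)/\tau^2$. So \eqref{eq:tail} applies with $\tau_1^2=C(1+\norm{\bxi}^2/p)$, and $\EX\post{\log\max(1,\tau)}\le C$. Define
\[
\Lambda_1(\tau):=\prod_{j\in J}\frac{m_\tau(Z_j)}{\bar g(Z_j)},\qquad
\Lambda_0(\tau):=\prod_{j\notin J}\frac{m_\tau(Z_j)}{\phi(Z_j)} .
\]
Then $\post{1/\Lambda_1}=\int\Lambda_0\,d\pi_p/\int\Lambda_0\Lambda_1\,d\pi_p$, and the numerator has expectation one. Jensen's inequality now gives
\begin{equation}\label{eq:sig}
\sum_{j\in J}\EX\Psi_j^2\le Cq+\alpha\,\EX\post{-\log\Lambda_1}\le Cq-\alpha\,\EX\log\int\Lambda_0\Lambda_1\,d\pi_p .
\end{equation}

{\em Step 3: the marginal likelihood.} Let $\bar\nu:=\min(\nu,4)$. For small $\tau$,
\begin{equation}\label{eq:kl}
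m_\tau\ge c\,\tau^\nu\bar g,\qquad \int\phi\log(\phi/m_\tau)\le C\tau^{\bar\nu}.
\end{equation}
The first bound follows from $g_\tau\ge c\tau^\nu\bar g$. For the second, let $\delta$ and $\delta'$ be independent draws from $g_\tau$ conditioned on $[-1,1]$, and let $\tilde m$ be the convolution of their law with $\phi$. Then $m_\tau\ge(1-C\tau^\nu)\tilde m$ and $\tilde m(z)/\phi(z)=\EX[\cosh(z\delta)e^{-\delta^2/2}]\ge e^{-1/2}$. Since $\nu>2$,
\[
\int\phi\log\frac{\phi}{\tilde m}\le\int\frac{(\phi-\tilde m)^2}{\tilde m}
\le e^{1/2}\{\EX\cosh(\delta\delta')-1\}\le C(\EX\delta^2)^2\le C\tau^4 ,
\]
which proves \eqref{eq:kl}.

Let $t:=(q/p)^{1/\bar\nu}$. For large $p$ we have $t\ge\tau_p$ and $-\log\pi_p[t,2t]\le C\log p$. Restrict the integral in \eqref{eq:sig} to $[t,2t]$, and apply Jensen's inequality and \eqref{eq:kl}. This yields
\[
\sum_{j\in J}\EX\Psi_j^2\le\alpha(\nu/\bar\nu)\,q\log(p/q)+C(q+\log p).
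\]
Finally, $\hat\delta_j-\delta_j^o=\xi_j-\Psi_j$ and $\sum_{j\in J}\EX\xi_j^2=q$. By Minkowski's inequality, the coordinates in $J$ contribute at most $\{\alpha\nu/\bar\nu+o(1)\}q\log(p/q)$. The theorem follows because $\alpha>2$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Domination follows from \eqref{eq:risks} and Theorem \ref{thm:student}(a). Also by \eqref{eq:risks},
\[
\EX\norm{\tilde\bbeta_2-\bbeta_2^o}^2=p\omega(1-\omega)+\omega^2\EX\norm{\hat\bdelta-\bdelta^o}^2,
\]
where $\omega(1-\omega)=\sigma^2/(n_1+n_2)$. So Theorem \ref{thm:sparse} gives the upper bound.

For the lower bound, write $\bbeta_2=\bbeta_T+\omega\bdelta$. The parameter $\bbeta_T$ is unrestricted, and $\Yb_T\sim\Normal\{\bbeta_T,\omega(1-\omega)\bI_p\}$ is independent of $\bZ$. Under independent priors on $\bbeta_T$ and $\bdelta$, the Bayes risk for $\bbeta_2$ is that for $\bbeta_T$ plus $\omega^2$ times that for $\bdelta$. Increasingly diffuse normal priors make the first tend to $p\omega(1-\omega)$. By the minimax theorem, the supremum of the second over priors on $q$-sparse vectors is the minimax risk $\{2+o(1)\}q\log(p/q)$ of \cite{donoho}.

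Lastly, $\dv\bPsi\le p$ because posterior variances are nonnegative. Hence $D_\omega\le D_1+2p(1-\omega)$, and the risk of $\hat\bbeta_2$ is at most $p(1-\omega)+\EX\norm{\hat\bdelta-\bdelta^o}^2$, as in Lemma 1 of \cite{abba}. This is at most $\omega^{-2}$ times the risk of $\tilde\bbeta_2$, and $\omega\to1$ when $n_1/n_2\to\infty$.
\end{proof}

\end{document}
```

One typographical correction: in the first display of Step 1 in the proof of Theorem 3(a), `\t_p^{-2}` should read `\tau_p^{-2}`.
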